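# On the hardness of recognizing maximum-closed column cones

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector $b$ is sharp for an $(m\times n)$-matrix $A$ if each inequality of $Ax\le b$ is tight at some non-negative solution. Derks showed that the cone $C(A)$ of sharp vectors equals the column cone $Col(A)$ exactly when the latter is maximum-closed, and he gave a sign test for invertible $A$. We determine how far such a test can be extended. For positive integer matrices the equality is coNP-complete. For each fixed $0<\delta<1$ it is even NP-hard to distinguish equality from the existence of a sharp vector whose constraints cannot all be made tight with fewer than $m-m^\delta$ feasible points. With $m-s$ in place of $m-m^\delta$ the distinction can be made in time $(\text{input size})^{O(s)}$, and the order of this exponent is optimal under the Exponential Time Hypothesis. It is also NP-hard to distinguish equality from the existence of a sharp vector for which every feasible point uses at most a fraction $\delta$ of some right-hand side. Unless P = NP, the extreme directions of $C(A)$ cannot be listed in output-polynomial time.

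*Keywords:* Linear inequality systems; Strong redundancy; Maximum-closed cones; Computational complexity

## 1. Introduction

Consider a system $(Ax\le b,\ x\ge0)$ with $A$ an $(m\times n)$-matrix. Following Derks [4], we call $b$ *sharp* if all the sets
$$F_i(b)=\{x\in\mathbb R^n_+:\ Ax\le b,\ (Ax)_i=b_i\},\qquad 1\le i\le m,$$
are non-empty. Equivalently, $b$ is the coordinate-wise maximum of finitely many elements of $Col(A)=\{Ax:x\ge0\}$. The sharp vectors form a polyhedral cone $C(A)$.

In [4] three classes of matrices are characterized for which $C(A)$ has a simple description. Two of the characterizations, both for positive matrices, can be checked in polynomial time. The third says that $C(A)=Col(A)$ if and only if $Col(A)$ is *maximum-closed*, that is, closed under coordinate-wise maxima. For invertible $A$ this amounts to each row of $A^{-1}$ having at most one negative entry [4, Theorems 7 and 9]. We ask whether a comparable test exists for other matrices, even one that is only required to detect gross failures of the equality.

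Failure will be measured in two ways.

- $\tau(A)$ is the least $t$ such that for each sharp $b$ some set of at most $t$ points meets all of $F_1(b),\dots,F_m(b)$.
- For non-negative $A$, $\rho(A)$ is the infimum of the $\rho\ge1$ such that for each sharp $b$ there is an $x\ge0$ with $b/\rho\le Ax\le b$.

Both numbers lie between 1 and $m$, and the value 1 means that $C(A)=Col(A)$. As an illustration, take
$$A=\begin{pmatrix}1&1\\1&0\\0&1\end{pmatrix},\qquad b=(1,1,1)^{\mathsf T}.$$
The vector $b$ is sharp, but each feasible point uses at most half of $b_2$ or at most half of $b_3$. Hence $\tau(A)\ge2$ and $\rho(A)\ge2$.

Maximum-closed and tropically convex polyhedra have since been described in terms of their defining inequalities [2,8]. We know of no study of the recognition problem for a cone given by generators. The closest results concern vertices and rays of polyhedra. It is NP-complete to decide whether some vertex has a prescribed objective value [3], or whether some vertex of an unbounded polyhedron reaches a given value [5]. The same holds for the existence of an extreme ray of $\{y\ge0:Sy=0\}$ with two prescribed coordinates positive [1]. By polarity and two sign changes, the last result yields coNP-hardness of the exact test for matrices with mixed signs, and we do not regard that case as new. The cones so obtained contain lines, and the argument gives nothing for positive matrices or for large values of $\tau$ and $\rho$. Hardness of enumeration is known for the vertices of unbounded polyhedra [11] and of intersections of polytopes given by their vertices [13]. These results do not cover the special cones $C(A)$.

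Section 2 gives two algorithms. Section 3 converts packing programs with several objectives into positive matrices. In Section 4 we show that $\tau(A)=1$ is hard to distinguish from $\tau(A)\ge m-m^\delta$, and that under the Exponential Time Hypothesis (ETH) the exponents of both algorithms are optimal up to a constant factor. In Section 5 we show that $\rho(A)=1$ is hard to distinguish from $\rho(A)\ge R$ for every constant $R$. That section also contains an unconditional limit on tests that combine few columns. Section 6 summarizes the results.

We write $\langle A\rangle$ for the binary encoding length of a rational matrix, $e^i$ for a unit vector, $\mathbf 1$ for the all-one vector, and $\Sigma(x)$ for the sum of the coordinates of $x$. The independence number of a graph $G$ is $\alpha(G)$.

## 2. Two algorithms

**Lemma 1.** *$C(A)=Col(A)$ if and only if $\tau(A)=1$, and this property is preserved when rows are deleted. For non-negative $A$ we have $\rho(A)\le\tau(A)\le m$, and $\rho(A)=1$ if and only if $\tau(A)=1$.*

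**Proof.** The first equivalence is immediate from the definitions. Let $A'$ consist of some rows of $A$. The projection onto these coordinates maps $Col(A)$ onto $Col(A')$ and commutes with maxima, so it maps $C(A)$ onto $C(A')$.

If $A\ge0$ and $t$ feasible points meet all sets $F_i(b)$, their average $x$ satisfies $b/t\le Ax\le b$. Finally, $\rho(A)=1$ implies $C(A)=Col(A)$ because $Col(A)$ is closed. □

The sign test for invertible matrices inspects the facets of $Col(A)$. It extends in a routine way.

**Theorem 2.** *For a rational matrix $A$ of rank $r$, the equality $C(A)=Col(A)$ can be decided in time $n^{\min(r,\,n-r)}\langle A\rangle^{O(1)}$. The problem belongs to coNP.*

**Proof.** We may assume $r\ge1$. The cone $Col(A)$ is described by $m-r$ equations, which we write as pairs of inequalities, and one inequality per facet. The linear hull of a facet is spanned by $r-1$ columns. So all these inequalities have polynomial size and are found by inspecting $\binom n{r-1}\le n^{\min(r,\,n-r)+1}$ sets of columns.

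The validity of an inequality on $C(A)$ is tested by linear programming over
$$x^i\ge0,\qquad Ax^i\le b,\qquad (Ax^i)_i=b_i,\qquad 1\le i\le m,$$
with variables $b,x^1,\dots,x^m$. Equality holds exactly when all tests succeed. An inequality that holds for the columns and fails this test certifies $C(A)\ne Col(A)$. □

When $\tau(A)$ is very close to $m$, the failure is visible in a few rows.

**Theorem 3.** *Let $1\le s\le m-2$. If $\tau(A)\ge m-s$, then $C(A')\ne Col(A')$ for a submatrix $A'$ consisting of at most $2s+2$ rows. Hence, for rational $A$, the cases $\tau(A)=1$ and $\tau(A)\ge m-s$ can be distinguished in time $\langle A\rangle^{O(s)}$.*

**Proof.** If $m\le2s+2$, take $A'=A$. Otherwise let $b$ be a sharp vector that requires at least $m-s$ points. Join rows $i$ and $j$ by an edge if $F_i(b)\cap F_j(b)\ne\emptyset$. With a matching of $s+1$ edges, $m-s-1$ points would suffice. A maximal matching therefore covers a set $J$ of at most $2s$ rows, and the sets $F_l(b)$, $l\notin J$, are pairwise disjoint.

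Choose distinct $i,j\notin J$, and let $A'$ and $b'$ be the restrictions of $A$ and $b$ to $J\cup\{i,j\}$. Then $b'\in C(A')$. Suppose that $A'x=b'$ with $x\ge0$. Move along a segment from a point of $F_i(b)$ to $x$. Along it the rows of $A'$ are satisfied and row $i$ stays tight. The last point that is feasible for the whole system is either $x$, which then lies in $F_j(b)$, or a point at which a row outside $J\cup\{i,j\}$ is tight. Both cases contradict disjointness. Thus $b'\notin Col(A')$.

By Lemma 1 it now suffices to apply Theorem 2 to all submatrices with at most $2s+2$ rows. □

## 3. Packing programs with several objectives

A *program* is a pair $(B,H)$ of non-negative integer matrices of sizes $p\times q$ and $k\times q$, where $p\ge2$ and $B$ has no zero column. The rows of $H$ are the *objectives*. Let $M$ be the largest entry of $B$ and $H$. For $u\in\mathbb R^p_+$ put
$$P(u)=\{x\in\mathbb R^q_+:Bx\le u\},\qquad \varphi_i(u)=\max_{x\in P(u)}(Hx)_i .$$
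The program is *conflict-free at $u$* if one point of $P(u)$ maximizes all objectives. It is *conflict-free* if this holds at every $u\ge0$.

For $u,d\ge0$ and $x\in P(u+d)$ there is an $x'\in P(u)$ with
$$Hx\le Hx'+M\,\Sigma(d)\,\mathbf 1. \tag{1}$$
Indeed, the non-zero entries of $B$ are at least 1, so row $r$ can be repaired by decreasing variables by at most $d_r$ in total. In particular, each $\varphi_i$ is continuous.

We now encode a program in a positive matrix. A change of coordinates comes first. Choose numbers $0<\varepsilon_r\le\varepsilon$, $1\le r\le p$, whose product $\pi$ is less than 1, and define a matrix $D$ by
$$(Dw)_r=w_r-\varepsilon_rw_{r+1},$$
with indices modulo $p$. Its inverse is positive: for $0\le h<p$, the entry of $D^{-1}$ in position $(r,r+h)$ is $\varepsilon_r\cdots\varepsilon_{r+h-1}/(1-\pi)$. Let $W=\{w:Dw\ge0\}\subseteq\mathbb R^p_+$. A comparison of coordinates gives
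$$0\le D\max(w,w')\le\max(Dw,Dw')\qquad\text{for }w,w'\in W. \tag{2}$$

Choose a linear function $\lambda$ on $\mathbb R^p$ whose coefficients all exceed $\varepsilon M$, and put
$$\psi_i(w)=\varphi_i(Dw)+\lambda(w),\qquad w\in W .$$
These functions are strictly increasing:
$$\psi_i(w)<\psi_i(w')\qquad\text{for }w,w'\in W,\ w\le w',\ w\ne w'. \tag{3}$$
To see this, let $d=(I-D)(w'-w)\ge0$. Then $Dw\le Dw'+d$ and $\Sigma(d)\le\varepsilon\Sigma(w'-w)$. By (1), $\varphi_i(Dw)-\varphi_i(Dw')\le\varepsilon M\,\Sigma(w'-w)<\lambda(w'-w)$.

Consider the cone
$$K=\{(w,\ Hx+\lambda(w)\mathbf 1):\ w\in W,\ x\in P(Dw)\}\subseteq\mathbb R^{p}\times\mathbb R^k .$$
Writing $Dw=Bx+x^0$ with $x,x^0\ge0$, we see that $K$ is generated by $p+q$ positive vectors $(w^j,v^j)$. Each $Dw^j$ is a column of $B$ or a unit vector. We enlarge $K$ downwards in two ways. In each case a cone $Z$ serves as the lower limit.

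*The matrix $A_1$.* Take $\varepsilon=\varepsilon_1=\dots=\varepsilon_{p-1}=1$ and $\varepsilon_p=\frac12$, and put
$$L=5kp^2M^2,\qquad \lambda(w)=2M\Sigma(w)+Lw_1,\qquad Z=\{(w,v):\Sigma(v)\ge kLw_1\}.$$
Let $\Delta_j=\Sigma(v^j)-kLw^j_1$. The columns of $A_1$ are the vectors $(w^j,v^j)$ and $(w^j,v^j-\Delta_je^i)$, $1\le i\le k$.

All entries of $D^{-1}$ are 1 or 2, so the coordinates of $w^j$ are integers between 1 and $2pM$. Hence
$$0\le\Delta_j\le kM+4kp^2M^2\le L<v^j_i .$$
Thus $A_1$ is a positive integer matrix with $p+k$ rows and $(k+1)(p+q)$ columns. Its entries are bounded by a polynomial in $p$, $k$ and $M$.

*The matrix $A_2$.* Take all $\varepsilon_r$ equal to $\varepsilon=1/(6kpM)$, and put
$$\lambda(w)=2\varepsilon M\Sigma(w),\qquad Z=\{(w,v):v\ge\varepsilon w_1\mathbf 1\}.$$
The columns of $A_2$ are the vectors $(w^j,v)$ with $v_i\in\{\varepsilon w^j_1,\ v^j_i\}$ for all $i$. Note that $\varepsilon w^j_1\le v^j_i$. This is a positive matrix with $p+k$ rows and $2^k(p+q)$ columns. After clearing denominators, which changes neither cone, its entries are integers of $O(p\log(kpM))$ bits.

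**Lemma 4.** *For $A=A_1$ and for $A=A_2$,*
$$Col(A)=\{(w,v)\in Z:\ (w,v')\in K\text{ for some }v'\ge v\}.$$

**Proof.** The right-hand side is a convex cone containing the columns. Conversely, let $(w,v)\in Z$ and $(w,v+d)=\sum_j\mu_j(w^j,v^j)$ with $d\ge0$ and $\mu_j\ge0$.

For $A_1$, membership in $Z$ gives $\Sigma(d)\le\sum_j\mu_j\Delta_j$. So $d=\sum_j\mu_jd^j$ with $d^j\ge0$ and $\Sigma(d^j)\le\Delta_j$. For $A_2$ it gives $d\le\sum_j\mu_j(v^j-\varepsilon w^j_1\mathbf 1)$. So $d=\sum_j\mu_jd^j$ with $0\le d^j\le v^j-\varepsilon w^j_1\mathbf 1$. In both cases each $(w^j,v^j-d^j)$ is a convex combination of columns. □

**Lemma 5.**

(i) *Let $A$ be $A_1$ or $A_2$, and let $(w,v)\in C(A)$. Then $w\in W$. If the program is conflict-free at $Dw$, then $(w,v)\in Col(A)$. In particular, $C(A)=Col(A)$ for a conflict-free program.*

(ii) *If for some $u\ge0$ no two objectives have a common maximizer on $P(u)$, then $\tau(A_1)\ge k$.*

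(iii) *Let $u\in\{0,1\}^p$ satisfy $\varphi_i(u)\ge1$ for all $i$, and $\sum_i(Hx)_i/\varphi_i(u)\le2$ for all $x\in P(u)$. Then $\rho(A_2)\ge k/3$.*

**Proof.** (i) The vector $(w,v)$ is a maximum of elements $(w',v')$ of $Col(A)$, and each of these satisfies $v'\le\psi(w')$. By (2) and (3), $w\in W$ and $v\le\psi(w)$. One of these elements has $w'_1=w_1$ and $v'\le v$, so $(w,v)\in Z$. If the program is conflict-free at $Dw$, then $(w,\psi(w))\in K$, and Lemma 4 applies.

For (ii) and (iii), put $\bar w=D^{-1}u$ and $b=(\bar w,\psi(\bar w))$. This vector is the maximum of $k$ elements of $K\subseteq Col(A)$, so it is sharp. Let $(w,v)\in Col(A)$ with $(w,v)\le b$. By Lemma 4,
$$v\le Hx+\lambda(w)\mathbf 1\qquad\text{for some }x\in P(Dw). \tag{4}$$

(ii) If $v_i=\psi_i(\bar w)$, then (3) and (4) force $w=\bar w$, and $x$ maximizes objective $i$ on $P(u)$. Hence at most one of the last $k$ constraints is tight at any feasible point.

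(iii) Since $D^{-1}=\sum_{h\ge0}(I-D)^h$, we have
$$Dw\le w\le\bar w\le u+2\varepsilon\mathbf 1\le2\cdot\mathbf 1 .$$
By (1) and (4) there is an $x'\in P(u)$ with
$$v_i\le(Hx')_i+2\varepsilon pM+4\varepsilon pM=(Hx')_i+1/k\qquad\text{for all }i .$$
As $\psi_i(\bar w)\ge\varphi_i(u)\ge1$, it follows that $\sum_iv_i/\psi_i(\bar w)\le3$. So $v_i\le(3/k)\psi_i(\bar w)$ for some $i$. □

## 4. The case $\tau(A)\ge m-s$

Consider the constraints $x+z\le u_1$ and $x+3z\le u_2$, with objectives $x+\theta_1z$ and $x+\theta_2z$. Increasing $z$ costs $x$ at rate 1 or at rate 3. A conflict therefore occurs for some $u$ exactly when 1 or 3 lies strictly between $\theta_1$ and $\theta_2$. In general the possible rates are the values of a linear function at the vertices of a polyhedron, which connects our question with those of [3,5].

A *covering polyhedron* is a set $Y=\{y\in\mathbb R^p_+:B^{\mathsf T}y\ge c\}$, where $B$ and $c$ are non-negative and integer and $B$ has no zero column. By duality, for $u\ge0$,
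$$f(u):=\max\{c^{\mathsf T}x:\ x\ge0,\ Bx\le u\}=\min\{u^{\mathsf T}y:\ y\text{ a vertex of }Y\}. \tag{5}$$
Each vertex is the unique minimizer for some positive $u$.

For a finite non-empty set $S$ of non-negative integers with largest element $\ell$, let $Y(S)\subseteq\mathbb R^2_+$ be given by $y_1\ge\min S$ and
$$(2\ell-t-t')y_1+y_2\ge\ell^2-tt'\qquad\text{for consecutive }t<t'\text{ in }S .$$
The latter inequalities describe chords of a parabola. Thus $Y(S)$ is a covering polyhedron with $|S|$ covering inequalities, and its vertices are the points $(t,(\ell-t)^2)$, $t\in S$.

**Lemma 6.** *Let $Y\subseteq\mathbb R^p_+$ be a covering polyhedron with $q$ covering inequalities, and let $g\in\mathbb Z^p_+$, $\theta\in\mathbb Z_+$ and $k\ge2$. In time polynomial in $k$ and the size of the data, one can construct a program with $p+2$ constraints, $q+k$ variables and $k$ objectives such that:*

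(i) *if $|g^{\mathsf T}y-\theta|\ge1$ for every vertex $y$ of $Y$, the program is conflict-free;*

(ii) *if $g^{\mathsf T}y=\theta$ for some vertex $y$, then for some right-hand side no two objectives have a common maximizer.*

*Its entries are bounded by a polynomial in $k$, $\theta$ and the entries of $B$, $c$ and $g$.*

**Proof.** Let $S=\{2,4,\dots,2k-2\}$, and let $B',c',f'$ belong to $Y(S)$. The program has variables $x,x',z$, constraints
$$Bx+zg\le u,\qquad B'x'+ze^1\le u',$$
and objectives
$$2k\,c^{\mathsf T}x+c'^{\mathsf T}x'+(2k\theta+2i-1)z,\qquad1\le i\le k .$$

Fix $u$ and $u'$. The feasible values of $z$ form a compact interval. For fixed $z$ the same $x,x'$ are optimal for all objectives, and objective $i$ takes the value
$$h_i(z)=2kf(u-zg)+f'(u'-ze^1)+(2k\theta+2i-1)z .$$
By (5) the functions $h_i$ are concave and piecewise linear, with common pieces. On each piece there are a vertex $y$ of $Y$ and a $t\in S$, independent of $i$, such that $h_i$ has slope
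$$2k(\theta-g^{\mathsf T}y)+2i-1-t. \tag{6}$$

(i) Since $|2i-1-t|<2k$, the sign of (6) does not depend on $i$. The concave functions $h_i$ therefore have a common maximizer.

(ii) Put $\ell=2k-2$ and $u'=(2\ell,1)$. Take a positive vector for which $y$ is the unique minimizer in (5). If $u$ is a sufficiently large multiple of it, then $u-zg$ is positive and has minimizer $y$ for all $z\in[0,2\ell]$. Moreover,
$$f'(u'-ze^1)=\min_{t\in S}\,(t^2-zt+\ell^2),$$
and this minimum is attained at the element of $S$ nearest to $z/2$. For $1\le j\le k-1$, the slope of $h_i$ on $[4j-1,4j]$ is thus $2i-1-2j$. Every maximizer of $h_i$ has $z\le4j-1$ if $i\le j$, and $z\ge4j$ if $i>j$. This separates any two objectives. □

**Theorem 7.** *Fix $0<\delta<1$. For positive integer matrices it is NP-hard to distinguish $C(A)=Col(A)$ from $\tau(A)\ge m-m^\delta$. This holds even if $n$ and the entries of $A$ are bounded by a polynomial in $m$.*

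**Proof.** Let $G$ be a graph with $N$ nodes and let $1\le\theta\le N$. We reduce from the question whether $\alpha(G)\ge\theta$. Let $Y\subseteq\mathbb R^{2N}_+$ be given by
$$y_i+2y'_i\ge1\quad\text{for each node }i,\qquad y'_i+y'_j\ge1\quad\text{for each edge }ij,$$
and let $g$ represent the linear function $\sum_iy_i$.

A vertex of $Y$ is a coordinate-wise minimal point of $Y$, so it satisfies $y_i=\max(0,1-2y'_i)$. Hence $y_i\le1$, and the nodes with $y_i>0$ are independent. If $\alpha(G)<\theta$, case (i) of Lemma 6 applies.

Now let $S$ be an independent set of size $\theta$. The conditions $y'_i=0$ and $y_i+2y'_i=1$ for $i\in S$, and $y_i=0$ for $i\notin S$, define a face of $Y$. This face is non-empty, since we may put $y'_i=1$ outside $S$. Its vertices have $\sum_iy_i=\theta$, so case (ii) applies.

Take $k=(2N+2)^{\lceil1/\delta\rceil}$ and form the matrix $A_1$ of the resulting program. It has $m=2N+2+k$ rows, and $k\ge m-m^\delta$. Parts (i) and (ii) of Lemma 5 complete the proof. □

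Derks remarks that no direct method is available for finding a generating set of $C(A)$. The theorem gives a reason.

**Corollary 8.** *For positive integer matrices, deciding whether $C(A)=Col(A)$ is strongly coNP-complete. Unless P = NP, no algorithm lists the extreme directions of $C(A)$ in time polynomial in $\langle A\rangle$ and their number.*

**Proof.** The first statement follows from Theorems 2 and 7. If equality holds, the pointed cone $C(A)$ has at most $n$ extreme directions. Run a listing algorithm for the time it is allowed on instances with at most $n$ directions. If it has not stopped, equality fails. Otherwise test each listed vector for membership in $Col(A)$. This decides the equality in polynomial time. □

We next show that neither exponent in Section 2 can be reduced by more than a constant factor. ETH asserts that for some $\eta_0>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\eta_0N})$. By the sparsification lemma [10] and the standard reduction from 3-SAT, it implies that for some $\eta>0$, Subset Sum with $N$ positive integers of $O(N)$ bits cannot be solved in time $O(2^{\eta N})$. The grouping below is the one used for $d$-SUM in [12]. Giving each choice its own coordinate plane is a familiar device in geometric hardness proofs; see [6].

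**Theorem 9.** *Assume ETH. There is a $\delta>0$ such that for every sufficiently large $s$, neither of the following can be done in time $O(\langle A\rangle^{\delta s})$:*

(i) *for any one fixed $m\ge s+2$, distinguishing $\tau(A)=1$ from $\tau(A)\ge m-s$ for positive integer matrices with $m$ rows;*

(ii) *deciding whether $C(A)=Col(A)$ for non-negative integer matrices of full row rank with $n-m=s$.*

**Proof.** Take a Subset Sum instance with target $\theta$. Split the $N$ numbers evenly into $d$ groups, and let $S_j$ be the set of subset sums of group $j$. Then $|S_j|\le2^{N/d+1}$, and the question is whether $\theta\in S_1+\dots+S_d$.

(i) Let $d=\lfloor s/2\rfloor-1$ and $Y=Y(S_1)\times\dots\times Y(S_d)$. Let $g$ add the first coordinates of the factors. Its values at the vertices are exactly the integers in $S_1+\dots+S_d$. Apply Lemma 6 with $k=m-2d-2\ge m-s$, and let $A=A_1$. This matrix has $m$ rows. By Lemma 5, $\tau(A)\ge m-s$ if the instance is solvable, and $\tau(A)=1$ otherwise.

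(ii) Let $d=s$, and let $Y$ be the product of the polyhedra $\{y\in\mathbb R^{S_j}_+:\Sigma(y)\ge1\}$. Let $g$ have coefficient $t$ at the coordinate $t\in S_j$. Its values at the vertices again form $S_1+\dots+S_d$. Lemma 6 with $k=2$ gives a program $(B,H)$ with $s+2$ variables and two linearly independent objectives. The matrix
$$A=\begin{pmatrix}B&I\\H&0\end{pmatrix}$$
has full row rank and $n-m=s$, and $Col(A)=\{(u,Hx):u\ge0,\ x\in P(u)\}$.

If the program is not conflict-free at $u$, then $(u,\varphi(u))$ is sharp and lies outside $Col(A)$. Suppose it is conflict-free, and let $(u,v)$ be the maximum of two elements $(u',v')$ and $(u'',v'')$ of $Col(A)$. The convex set $\{Hx:x\in P(u)\}$ contains $v'$, $v''$ and their upper bound $\varphi(u)$. In the plane, the maximum of two points lies in the convex hull of these points and any common upper bound. Hence $(u,v)\in Col(A)$. Thus $C(A)=Col(A)$ exactly when the instance is unsolvable.

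In both cases $A$ is constructed in time $O(2^{cN/s}N^c)$. Here $c$ is an absolute constant, while the implied factor may depend on $s$ and, in (i), on $m$. If $c\delta<\eta$ and $c/s<\eta$, an algorithm with the stated running time solves Subset Sum in time $O(2^{\eta N})$. □

## 5. The case $\rho(A)\ge R$

The conflicts in Section 4 are numerous, but each may be numerically small. We now construct programs in which the objectives, if they conflict at all, have to divide one common resource among themselves.

Let $G$ be a graph with $N\ge2$ nodes, let $1\le a\le N$ and $k\ge2$ be integers, and put $\theta=3a$. A *word* is a sequence of at most $k-1$ nodes, possibly empty. Two distinct words of equal length are *adjacent* if their letters at the first position where they differ form an edge of $G$. This is adjacency in a lexicographic power of $G$.

The matrix $B$ has entries 0 and 1, and we describe a column by the rows in which it has a 1. There are two kinds of rows:

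- a *leaf row* for each word of length $k-1$;
- a row $(\nu,\nu')$ for each ordered pair of words that are equal or adjacent.

There are also two kinds of columns:

- for each unordered pair of adjacent words $\nu,\nu'$, a *pair column* containing the rows $(\nu,\nu')$ and $(\nu',\nu)$;
- for each word $\nu$, a *word column* containing all rows $(\nu,\cdot)$ and all leaf rows with prefix $\nu$.

The objectives are numbered $i=0,\dots,k-1$. In objective $i$ a pair column has coefficient $3\theta^i$. A word of length $h$ has coefficient $\theta^{i-h}$ if $h\le i$, and 0 otherwise. The parameters $p$, $q$ and $M$ are all at most $N^{O(k)}$, so the matrix $A_2$ of this program can be constructed in time $N^{O(k)}$.

The next proof uses the classical method of certifying a greedy solution by dual prices computed in reverse order; compare [9]. Its particular feature is that only the columns used by the greedy solution need to be counted, and the pair columns force the words among them to be independent.

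**Lemma 10.** *Let $u\ge0$. Suppose that $\alpha(G)\le a$, or that $u$ is positive in at most $a$ of the rows $(\nu,\nu)$. Then the program is conflict-free at $u$.*

**Proof.** Order the columns with the pair columns first, followed by the words in order of increasing length. Starting from zero, make each variable in turn as large as possible, and let $x\in P(u)$ be the result. We show that $x$ maximizes every objective. Call column $j$ *active* if $x_j>0$.

Both $x$ and $\varphi(u)$ depend continuously on $u$, and the hypothesis involves only the support of $u$. We may therefore assume that the non-zero coordinates of $u$ are linearly independent over $\mathbb Q$. Then each active column $j$ exhausts exactly one row $r(j)$. Indeed, by induction, the remaining capacity of an unexhausted row $r$ is $u_r$ plus an integer combination of the coordinates of $u$ in exhausted rows. No two such capacities are equal.

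Fix objective $i$, with coefficient vector $c$. Write $j\to l$ if column $l$ comes after column $j$ and shares a row with it. We claim that for every column $j$,
$$c_j\ \ge\sum_{l\text{ active},\ j\to l}c_l\ +\ \max_{j\to l}c_l, \tag{7}$$
where an empty maximum is 0.

A pair column shares rows with just two other columns, each with coefficient at most $\theta^i$. So (7) holds for it.

Let $j$ be a word of length $h$. Then $j\to l$ means that $l$ is a proper extension of $j$. At most $a^d$ extensions of length $h+d$ are active. Under the second hypothesis this is clear, since at most $a$ words are active in all. Under the first, note that once a pair column has been processed, one of its two rows has no capacity left. Hence adjacent words are never both active. Among the active words of one length, the letters that follow a given prefix therefore form an independent set. This gives the bound $a^d$.

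If $h\ge i$, the right-hand side of (7) is zero. If $h<i$, it is at most
$$\sum_{d=1}^{i-h}a^d\theta^{i-h-d}+\theta^{i-h-1}\le\left(\tfrac12+\tfrac13\right)\theta^{i-h}<c_j .$$
This proves (7).

We now define dual prices $y$. Put $y_r=\max_jc_j$ if $u_r=0$. For the active columns, in reverse order, put
$$y_{r(j)}=c_j-\sum_l y_{r(l)},$$
where the sum is over the later active columns $l$ for which column $j$ contains $r(l)$. All other prices are zero. By (7) and induction,
$$0\le\max_{j\to l}c_l\le y_{r(j)}\le c_j .$$

An active column $j$ contains no row with $u_r=0$ and no row exhausted earlier, so $(B^{\mathsf T}y)_j=c_j$. An inactive column $l$ contains a row with $u_r=0$ or a row $r(j)$ with $j\to l$, so $(B^{\mathsf T}y)_l\ge c_l$. Thus $y$ is dual feasible. It is positive only in rows that are tight at $x$, so complementary slackness shows that $x$ is optimal. □

**Lemma 11.** *If $\alpha(G)\ge6a$, then $\rho(A_2)\ge k/3$.*

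**Proof.** Let $S$ be an independent set of size $\sigma\ge2\theta$. Let $u$ equal 1 in all leaf rows and in all rows $(\nu,\cdot)$ with $\nu$ a word over $S$, and 0 elsewhere. Giving weight 1 to each word of length $i$ over $S$ is feasible, so $\varphi_i(u)\ge\sigma^i$.

Let $x\in P(u)$. No two words over $S$ are adjacent, so $x$ vanishes on the pair columns. Because of the rows $(\nu,\nu)$, it also vanishes on the words that are not over $S$. Let $X_h$ be its total weight on words of length $h$. Averaging the leaf rows of the $\sigma^{k-1}$ words over $S$ gives $\sum_hX_h\sigma^{-h}\le1$. Therefore
$$\sum_{i=0}^{k-1}\frac{(Hx)_i}{\varphi_i(u)}\le\sum_{h=0}^{k-1}\frac{X_h}{\sigma^h}\sum_{i=h}^{k-1}\left(\frac\theta\sigma\right)^{i-h}\le2,$$
and Lemma 5(iii) applies. □

We use the theorem of Håstad [7] in the derandomized form due to Zuckerman [14]: for each fixed $0<\gamma<\frac12$ it is NP-hard to distinguish graphs on $N$ nodes with $\alpha(G)\le N^\gamma$ from those with $\alpha(G)\ge N^{1-\gamma}$.

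**Theorem 12.** *For every constant $R>1$ it is NP-hard to distinguish $C(A)=Col(A)$ from $\rho(A)\ge R$, for positive integer matrices encoded in binary. For fixed $0<\delta<1$, no polynomial-time algorithm makes this distinction with $R=(\log mn)^{1-\delta}$, unless every problem in NP can be solved in quasi-polynomial time.*

**Proof.** Take $\gamma=\frac13$, $N\ge216$ and $a=\lfloor N^{1/3}\rfloor$, and let $A=A_2$. If $\alpha(G)\le N^{1/3}$, then $C(A)=Col(A)$ by Lemmas 10 and 5(i). If $\alpha(G)\ge N^{2/3}$, then $\alpha(G)\ge6a$, and $\rho(A)\ge k/3$ by Lemma 11. For $k=\lceil3R\rceil$ the reduction takes polynomial time.

For the second statement take $k=\lceil\log N\rceil^c$ with an integer $c>1/\delta$. The reduction then takes quasi-polynomial time, and $\log mn=O(k^{1+1/c})$. Since $(1+1/c)(1-\delta)<1$, we have $k/3\ge(\log mn)^{1-\delta}$ for large $N$. □

One might hope to establish maximum-closedness, at least approximately, by checking maxima formed from a few columns. The same construction limits this approach without any complexity assumption.

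**Theorem 13.** *For all integers $t,k\ge2$ there is a positive integer matrix $A$ with $mn\le t^{O(k)}$ and $\rho(A)\ge k/3$, such that $C(A')\subseteq Col(A)$ for every submatrix $A'$ consisting of $t$ columns.*

**Proof.** Let $G$ have $6t$ nodes and no edges, put $a=t$, and let $A=A_2$. Lemma 11 gives $\rho(A)\ge k/3$.

Let $(w,v)\in C(A')$. It is a maximum of non-negative combinations of $t$ columns. By (2), the support of $Dw$ lies in the union of the supports of at most $t$ vectors $Dw^j$. Each of these is a column of $B$ or a unit vector, and so contains at most one row $(\nu,\nu)$. By Lemma 10 the program is conflict-free at $Dw$. Lemma 5(i) now gives $(w,v)\in Col(A)$. □

If the favourable case is not required to be an exact equality, even the trivial bound $\rho(A)\le m$ is hard to improve on.

**Theorem 14.** *Let $G$ be a graph with at least one node. Add a node adjacent to all others, and let $A$ be the node–edge incidence matrix of the result. Then $\rho(A)=\alpha(G)$. Hence, for fixed $0<\delta<1$, it is NP-hard to approximate $\rho(A)$ within a factor $m^{1-\delta}$ for matrices with entries 0 and 1.*

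**Proof.** Let $S$ be a maximum independent set of $G$, and let $b$ be the indicator vector of $S$ together with the new node. It is a maximum of columns, so it is sharp. A feasible point has total weight at most 1 on the edges meeting $S$. Hence $\rho(A)\ge\alpha(G)$.

Conversely, let $b\ne0$ be sharp. Choose a feasible $x$ that maximizes
$$\mu=\min\{(Ax)_i/b_i:\ b_i>0\}$$
and, subject to this, has the smallest possible set $S$ of nodes attaining the minimum. We may assume $\mu<1$.

Let $j$ be a neighbour of some $i\in S$. Then row $j$ is tight, since otherwise $x_{ij}$ could be increased. In particular $S$ is independent, so $|S|\le\alpha(G)$. Also $x_{jl}=0$ for $l\notin S$, since otherwise a little weight could be moved from $jl$ to $ji$. With $\Gamma$ the set of neighbours of $S$, we obtain
$$\mu\sum_{i\in S}b_i=\sum_{j\in\Gamma}b_j\ge\max_{i\in S}b_i .$$
The inequality holds because $b$ is sharp. Thus $\mu\ge1/\alpha(G)$, and $\rho(A)=\alpha(G)$. The last statement follows from the Håstad–Zuckerman theorem, since $A$ has one more row than $G$ has nodes. □

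## 6. Summary

The sign test of [4] for the equality $C(A)=Col(A)$ extends to rational matrices of full row rank with $n=m+s$ columns, at a cost of $n^{s}\langle A\rangle^{O(1)}$. Under ETH the exponent must grow linearly with $s$, even for non-negative matrices. Without a restriction on the dimensions, the equality is strongly coNP-complete for positive matrices. It therefore has no polynomially verifiable certificates unless NP = coNP, and the extreme directions of $C(A)$ cannot be listed in output-polynomial time unless P = NP.

For positive matrices the hardness persists when the equality is promised either to hold or to fail grossly. The cases $\tau(A)=1$ and $\tau(A)\ge m-s$ can be distinguished in time $\langle A\rangle^{O(s)}$. The order of this exponent is optimal under ETH, and the problem is NP-hard for $s=m^\delta$ with $0<\delta<1$ fixed.

Distinguishing $\rho(A)=1$ from $\rho(A)\ge R$ is NP-hard for every constant $R>1$. It cannot be done in polynomial time for $R=(\log mn)^{1-\delta}$ unless NP has quasi-polynomial algorithms. For this measure we have no matching algorithm. It remains open whether exact equality can be distinguished efficiently from $\rho(A)\ge(\log mn)^c$ for some constant $c$.

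## References

[1] Acuña, V., Marchetti-Spaccamela, A., Sagot, M.-F., and Stougie, L., "A note on the complexity of finding and enumerating elementary modes", *BioSystems* 99 (2010) 210–214.

[2] Bodirsky, M., and Mamino, M., "Tropically convex constraint satisfaction", *Theory of Computing Systems* 62 (2018) 481–509.

[3] Chandrasekaran, R., Kabadi, S.N., and Murty, K.G., "Some NP-complete problems in linear programming", *Operations Research Letters* 1 (1982) 101–104.

[4] Derks, J.J.M., "On linear inequality systems without strongly redundant constraints", *European Journal of Operational Research* 81 (1995) 652–662.

[5] Fukuda, K., Liebling, T.M., and Margot, F., "Analysis of backtrack algorithms for listing all vertices and all faces of a convex polyhedron", *Computational Geometry* 8 (1997) 1–12.

[6] Giannopoulos, P., Knauer, C., and Rote, G., "The parameterized complexity of some geometric problems in unbounded dimension", in: *Parameterized and Exact Computation*, Lecture Notes in Computer Science 5917, Springer, Berlin, 2009, 198–209.

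[7] Håstad, J., "Clique is hard to approximate within $n^{1-\varepsilon}$", *Acta Mathematica* 182 (1999) 105–142.

[8] Hill, C., Lamboglia, S., and Pasley Simon, F., "Tropical convex hulls of polyhedral sets", arXiv:1912.01253, 2019.

[9] Hoffman, A.J., Kolen, A.W.J., and Sakarovitch, M., "Totally-balanced and greedy matrices", *SIAM Journal on Algebraic and Discrete Methods* 6 (1985) 721–730.

[10] Impagliazzo, R., Paturi, R., and Zane, F., "Which problems have strongly exponential complexity?", *Journal of Computer and System Sciences* 63 (2001) 512–530.

[11] Khachiyan, L., Boros, E., Borys, K., Elbassioni, K., and Gurvich, V., "Generating all vertices of a polyhedron is hard", *Discrete & Computational Geometry* 39 (2008) 174–190.

[12] Pătraşcu, M., and Williams, R., "On the possibility of faster SAT algorithms", in: *Proceedings of the 21st ACM–SIAM Symposium on Discrete Algorithms*, 2010, 1065–1075.

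[13] Tiwary, H.R., "On the hardness of computing intersection, union and Minkowski sum of polytopes", *Discrete & Computational Geometry* 40 (2008) 469–479.

[14] Zuckerman, D., "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number", *Theory of Computing* 3 (2007) 103–128.
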